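# Online Non-Convex Optimization with Predictions: Tight Bounds and Near-Optimal Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what $w$ exact predictions are worth in online optimization with switching costs when the costs need not be convex. Under the growth and approximate triangle conditions of Lin, Goel and Wierman, a competitive ratio tending to one was known only for randomized algorithms facing a restricted adversary. We give deterministic algorithms with ratio $1+O(1/w)$. We also find the optimal randomized ratio exactly, for all parameters and all $w\ge2$. Our deterministic ratio exceeds one by asymptotically at most twice as much. For metric switching costs, we obtain the exact deterministic ratio for short windows, where randomization is useless, and prove that randomization helps for long windows. Finally, we show that both conditions are necessary in natural classes of problems.

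## 1 Introduction

Learners must often pay to change their decisions, for example in data center provisioning [1], online regression and control [2], and power systems [3]. In *smoothed online optimization*, a learner starts at $x_0$ in a set $X$ and chooses $x_1,\dots,x_T\in X$ in sequence. It pays

$$\mathrm{cost}(x)=\sum_{t=1}^T f_t(x_t)+c(x_{t-1},x_t),$$

where $f_t\ge0$ is a *hitting cost* and $c\ge0$ is a known *switching cost*. With a *window* of length $w$, the learner sees $f_t,\dots,f_{t+w-1}$ before choosing $x_t$. It also sees which of these rounds fall after $T$.

Predictions do not always help. Lin, Goel and Wierman [3] asked when they allow a nearly optimal cost, and proposed two conditions with parameters $\lambda>0$ and $\eta\ge1$.

- **(I) Growth.** Each $f_t$ has a minimizer $v_t$ with $f_t(x)\ge\lambda\,(c(x,v_t)+c(v_t,x))$ for all $x$.
- **(II) Approximate triangle inequality.** $c(x,z)\le\eta\,(c(x,y)+c(y,z))$ for all $x,y,z$.

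These cover polyhedral hitting costs with a norm, and quadratic growth with a squared norm. Neither requires convexity.

Most algorithms that use predictions do rely on convexity, either to average several planners [1] or to take gradient steps [4]. Synchronized Fixed Horizon Control (SFHC) [3] averages $w$ planners, each of which visits $v_t$ once every $w$ rounds. Its competitive ratio is $1+O(1/w)$ for convex costs. For non-convex costs, its deterministic guarantee is $C+O(1/w)$ with $C>1$. Following a random planner restores $1+O(1/w)$, but only in expectation against an oblivious or semi-adaptive adversary. Later work on non-convex costs treats $w=1$ [5, 6] or untrusted action advice [7].

To our knowledge, three questions have thus remained open. Can a deterministic learner approach the offline cost without convexity? What is the best possible ratio? Are the two conditions necessary?

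### Our contributions

We answer the first question affirmatively. Since our algorithms are deterministic, their guarantees hold against a fully adaptive adversary. We answer the second exactly for randomized algorithms, and up to a constant factor in the excess over one for deterministic algorithms. We answer the third with two dichotomies.

Our starting point is the work of Garg and Pichkhadze [8] on online Markov decoding, which follows earlier work on server allocation [9]. Their Peek Search discounts the far end of the window. Their Peek Reset derandomizes periodic restarts by restarting at a cheap time chosen from the data. In decoding, the price of a restart is bounded by rewards that the learner can observe. Here it depends on the unknown position of the offline optimum.

We overcome this by combining the two ideas. We discount each plan by the probability that a random schedule would be using it, and then change plans at the cheapest time. This amounts to the method of conditional expectations [10], arranged so that every expectation is computable inside the window. The use of $v_t$ as a meeting point comes from [3].

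## 2 Overview of our results

An algorithm is *$\rho$-competitive* if its cost is at most $\rho\cdot OPT$ on every instance, where $OPT$ is the offline minimum. For randomized algorithms we use the expected cost on each fixed instance. The *metric case* is the case where $c$ is a metric $d$, so that $\eta=1$. Define

$$K=\max\left\{\frac\eta\lambda,\ \frac{\eta(2\eta-1)}{\eta+\lambda},\ \eta-1\right\},\qquad P^*=\min\left\{w,\ \left\lfloor\frac{w+1}2+\frac1{4\lambda}\right\rfloor\right\}.$$

In the metric case, $K=1/\lambda$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Deterministic, metric, $w\le1+\frac1{2\lambda}$ | $1+\frac1{\lambda w}$ | $1+\frac1{\lambda w}$ |
| Deterministic, metric, $w$ even | $1+\max\{\frac1{\lambda w},\frac{14}{12\lambda w+5}\}$ | $1+\frac1{\lambda P^*}$ |
| Deterministic, $w\ge3$ | $1+\frac Kw$ | $1+\frac K{\lfloor(w-1)/2\rfloor}$ |
| Randomized, $w\ge2$ | $1+\frac Kw$ | $1+\frac Kw$ |

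All trajectories start at $x_0$. We write $\ell_t(x,y)=f_t(y)+c(x,y)$ and $\ell_t(z)=\ell_t(z_{t-1},z_t)$, with $\ell_t=0$ for $t>T$. As in [3], we assume that optimization problems over a window have minimizers that the learner can find.

Sections 3–5 present our three algorithms. Section 6 gives the lower bounds, and Section 7 treats necessity. Complete proofs are in the supplementary material.

## 3 Taper Splice

A *splice* at round $r$ moves the learner from a plan $z$ to a plan $z'$. The learner follows $z$ before round $r$ and $z'$ after it. In round $r$ it plays $v_r$ (type $e=0$) or $z_r$ (type $e=1$). We charge rounds $r$ and $r+1$ to the two plans separately, using the fees

$$\begin{aligned}
\mathrm{out}_{r,0}(z)&=\ell_r(z_{r-1},v_r), & \mathrm{in}_{r,0}(z)&=\ell_{r+1}(v_r,z_{r+1}),\\
\mathrm{out}_{r,1}(z)&=\ell_r(z)+\eta^2c(z_r,v_r), & \mathrm{in}_{r,1}(z)&=\ell_{r+1}(z)+\eta^2c(v_r,z_r)+(\eta-1)c(z_r,z_{r+1}).
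\end{aligned}$$

We set $\mathrm{out}_{r,e}=0$ for $r>T$ and $\mathrm{in}_{r,e}=0$ for $r\ge T$. A *random type* equals 1 with probability

$$\theta=\begin{cases}0&\text{if }\lambda(\eta-1)\le\eta/2,\\ 1&\text{if }\lambda(\eta-1)\ge\eta^2,\\ \dfrac{2\lambda(\eta-1)-\eta}{(\eta-1)(\eta+\lambda)}&\text{otherwise.}\end{cases}$$

Let $P=\lfloor(w+1)/2\rfloor$. *Frame* $i$ consists of rounds $(i-1)P+1,\dots,iP$. An *option* for this frame is a pair $m=(r,e)$, where $r$ is any of its rounds except the last. Put

$$\mathrm{Out}_i(z,m)=\sum_{t=(i-1)P+1}^{r-1}\ell_t(z)+\mathrm{out}_{r,e}(z),\qquad \mathrm{In}_i(z,m)=\mathrm{in}_{r,e}(z)+\sum_{t=r+2}^{iP}\ell_t(z),$$

and $\mathrm{In}_0=0$. Let $\mathbb E_m$ denote the average over a uniform $r$ and an independent random type. The algorithm chooses its plans and options by

$$z^i\in\arg\min_z F_i(z),\qquad F_i(z)=\mathbb E_m\mathrm{In}_{i-1}(z,m)+\mathbb E_m\mathrm{Out}_i(z,m),\tag{1}$$

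$$m_i\in\arg\min_m\ \mathrm{Out}_i(z^i,m)+\mathrm{In}_i(z^{i+1},m),\tag{2}$$

where (2) ranges over options of positive probability. In frame $i$, it splices from $z^i$ to $z^{i+1}$ using $m_i$. No random choice is made.

The weights in $F_i$ rise linearly across one frame and fall linearly across the next. Thus (1) is a discounted search, and (2) is an adaptive reset.

**Theorem 1.** *Under (I) and (II), for $w\ge3$, Taper Splice has competitive ratio*

$$\rho\le1+\frac{K}{\lfloor(w-1)/2\rfloor}.$$

*Proof (sketch).* The best splice costs no more than a random one. After this replacement, the total charge separates into one term $F_i$ per plan, and the offline optimum is a candidate for every plan. It remains to bound the price of splicing the optimum to itself at random times. ∎

If (1) is solved only within a factor $\kappa$, the bound is multiplied by $\kappa$. For finite $X$, the algorithm takes $O(|X|^2)$ amortized time per round, whatever the value of $w$.

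## 4 Randomized Splice

This algorithm draws $h$ uniformly from $\{1,\dots,w\}$ and an independent random type $e$. It splices at rounds $h,h+w,h+2w,\dots$. Between the splices at $r$ and $r+w$, it follows a minimizer of

$$\mathrm{in}_{r,e}(z)+\sum_{t=r+2}^{r+w-1}\ell_t(z)+\mathrm{out}_{r+w,e}(z).\tag{3}$$

Its first plan minimizes $\sum_{t<h}\ell_t(z)+\mathrm{out}_{h,e}(z)$.

**Theorem 2.** *Under (I) and (II), for $w\ge2$, Randomized Splice has competitive ratio at most $1+K/w$.*

*Proof (sketch).* Each round is a splice with probability $1/w$. Type 0 charges less to the optimum's hitting cost, and type 1 charges less to its switching cost. The choice of $\theta$ balances the two. ∎

With type 0 alone this is Randomized SFHC [3], whose analysis gives $\max\{\eta/\lambda,2(\eta-1)\}$ in place of $K$. Our constant is strictly smaller whenever $\lambda(\eta-1)>\eta/2$.

## 5 Late Splice

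Taper Splice loses a factor of two because two frames must fit in the window. In a metric space, we can instead perform a splice late, while still measuring its fees through an earlier minimizer.

Use frames of length $P=P^*$, and let $G=\max\{0,2P-w-1\}$. An option is now any round $r$ of frame $i$, and $\mathbb E_m$ is the uniform average. Under option $r$, the learner follows $z^i$ through round

$$s(r)=\max\{r,\ (i-1)P+G+1\}$$

and follows $z^{i+1}$ afterwards. Late Splice applies (1) and (2) with

$$\mathrm{Out}_i(z,r)=\sum_{t=(i-1)P+1}^{s(r)}\ell_t(z)+d(z_{s(r)},v_r),\qquad \mathrm{In}_i(z,r)=d(v_r,z_{s(r)})+\sum_{t=s(r)+1}^{iP}\ell_t(z).$$

The distances to $v_r$ are omitted if $s(r)>T$.

**Theorem 3.** *In the metric case, under (I), for $w\ge1$, Late Splice has competitive ratio*

$$\rho\le1+\frac1{\lambda P^*}\le1+\frac2{\lambda w}.$$

*In particular, $\rho\le1+1/(\lambda w)$ when $w\le1+1/(2\lambda)$.*

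*Proof (sketch).* Lateness adds a charge only to the optimum's switching cost. That cost carried no surcharge when $\eta=1$, so we can lengthen the frames until its surcharge matches the one on the hitting cost. ∎

## 6 Lower Bounds

**Theorem 4.** *For all $\lambda>0$, $\eta\ge1$ and $w\ge1$, no randomized algorithm has competitive ratio below $1+K/w$ on all instances satisfying (I) and (II). For $\eta=1$, this already holds in the metric case.*

*Proof (sketch).* Every $w$ rounds, the set of affordable points shrinks to a small random subset, as in classical lower bounds for task systems [11]. To obtain the exact constant, we attach a minimizer halfway between all these points and show that visiting it never helps. Three switching costs give the three terms of $K$. ∎

**Theorem 5.** *In the metric case, for even $w$, every deterministic algorithm has competitive ratio at least $1+14/(12\lambda w+5)$.*

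*Proof (sketch).* The learner must abandon one of three diverging routes. If it leaves while they are close, it is soon forced to move again. If it waits, both moves are expensive. ∎

So in the metric case, randomization is useless when $\lambda(w-1)\le1/2$, and it strictly helps for even $w$ with $\lambda w>5/2$. We do not determine the optimal deterministic constant for long windows. As $w\to\infty$, our bounds place $\lambda w(\rho-1)$ between $7/6-o(1)$ and $2$.

The metric constructions are finite, so they embed isometrically in $\ell_\infty^n$ for large $n$. The rate $1/w$ is unavoidable even on the line, as we show at the end of Appendix E.

## 7 Necessity of the Conditions

Lin et al. [3] showed, by repeating requests, that predictions cannot help in convex body chasing. They left the necessity of their conditions unproved. Our first dichotomy uses the same padding idea.

**Theorem 6.** *Let $c=d$ be any metric. Let $\mathcal F$ be any family of nonnegative functions that attain their minima, containing $d(\cdot,p)$ for every $p$. Consider instances with arbitrary $x_0$ and hitting costs from $\mathcal F$.*

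*If $\mathcal F$ satisfies (I) for some common $\lambda>0$, then ratio $1+2/(\lambda w)$ is achievable deterministically. Otherwise, every randomized algorithm has ratio at least $3/2$ for every $w$.*

**Theorem 7.** *Let $c(x,y)=\varphi(\|x-y\|)$ on $\mathbb R^n$, where $\varphi$ is nondecreasing and vanishes exactly at $0$. Fix $\lambda>0$ and allow all hitting costs satisfying (I).*

*If (II) holds for some $\eta$, then ratio $1+O(1/w)$ is achievable deterministically. Otherwise, no randomized algorithm has a finite ratio for any $w$.*

# Supplementary Material

Throughout Appendices A–D, $u$ is an arbitrary comparison trajectory. We write $H_t=f_t(u_t)$ and $M_t=c(u_{t-1},u_t)$, with $H_t=M_t=0$ for $t>T$.

## A The price of a splice

**Lemma 1.** *(a) A splice $(r,e)$ from $z$ to $z'$ costs at most $\mathrm{out}_{r,e}(z)+\mathrm{in}_{r,e}(z')$ in rounds $r$ and $r+1$ together.*

*(b) There are numbers $\pi_r\ge0$ with $\sum_r\pi_r\le K\,\mathrm{cost}(u)$ such that, for a random type,*

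$$\mathbb E_e[\mathrm{out}_{r,e}(u)+\mathrm{in}_{r,e}(u)]\le\ell_r(u)+\ell_{r+1}(u)+\pi_r.$$

*Proof.* Part (a) is immediate if $e=0$ or $r\ge T$. Otherwise it follows from two applications of (II):

$$\begin{aligned}
c(z_r,z'_{r+1})&\le\eta\,c(z_r,z'_r)+\eta\,c(z'_r,z'_{r+1})\\
&\le\eta^2c(z_r,v_r)+\eta^2c(v_r,z'_r)+\eta\,c(z'_r,z'_{r+1}).
\end{aligned}$$

For (b), all terms vanish if $r>T$, so let $r\le T$. Since $f_r(v_r)\le H_r$, condition (II) gives

$$\begin{aligned}
\mathrm{out}_{r,0}(u)&\le\ell_r(u)+(\eta-1)M_r+\eta\,c(u_r,v_r),\\
\mathrm{in}_{r,0}(u)&\le\ell_{r+1}(u)+(\eta-1)M_{r+1}+\eta\,c(v_r,u_r).
\end{aligned}$$

By (I), type 0 therefore exceeds $\ell_r(u)+\ell_{r+1}(u)$ by at most $\frac\eta\lambda H_r+(\eta-1)(M_r+M_{r+1})$. This is the estimate underlying SFHC. By (I) again, type 1 exceeds it by at most $\frac{\eta^2}\lambda H_r+(\eta-1)M_{r+1}$.

Let $\pi_r$ be the average of these two bounds with weights $1-\theta$ and $\theta$. Then

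$$\sum_r\pi_r\le A\sum_tH_t+B\sum_tM_t,\qquad A=\frac{\eta(1+\theta(\eta-1))}\lambda,\quad B=(2-\theta)(\eta-1).$$

In the first case of the definition of $\theta$, we have $B\le A=\eta/\lambda$. In the second, $A\le B=\eta-1$. In the third, $\theta\in(0,1)$ and $A=B=\eta(2\eta-1)/(\eta+\lambda)$. So $A,B\le K$ in every case. ∎

## B Taper Splice

The next lemma applies to both deterministic algorithms. Let $J=\lceil T/P\rceil$ be the number of frames.

**Lemma 2.** *If plans and options are chosen by (1) and (2), then*

$$\sum_{i=1}^J\big[\mathrm{Out}_i(z^i,m_i)+\mathrm{In}_i(z^{i+1},m_i)\big]\le\sum_{i=1}^J\mathbb E_m\big[\mathrm{Out}_i(u,m)+\mathrm{In}_i(u,m)\big].$$

*Proof.* A minimum is at most an average. Also $\mathrm{In}_0=\mathrm{Out}_{J+1}=0$. So by (2) and then (1), the left side is at most

$$\sum_{i=1}^J\big[\mathbb E_m\mathrm{Out}_i(z^i,m)+\mathbb E_m\mathrm{In}_i(z^{i+1},m)\big]=\sum_{i=1}^{J+1}F_i(z^i)\le\sum_{i=1}^{J+1}F_i(u).$$

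Regrouping the last sum by frames gives the right side. ∎

**Proof of Theorem 1.** We first check that the algorithm is online. The plans $z^i,z^{i+1}$ and the option $m_i$ depend only on costs up to round $(i+1)P-1$. In the first round of frame $i$, the learner sees up to round $(i-1)P+w$. This suffices because $w\ge2P-1$.

No splice occurs in the last round of a frame. Hence the learner enters frame $i$ on $z^i$ and ends it on $z^{i+1}$. By Lemma 1(a), its cost in that frame is at most $\mathrm{Out}_i(z^i,m_i)+\mathrm{In}_i(z^{i+1},m_i)$.

By Lemma 1(b),

$$\mathbb E_m\big[\mathrm{Out}_i(u,m)+\mathrm{In}_i(u,m)\big]\le\sum_{t\in\text{frame }i}\left(\ell_t(u)+\frac{\pi_t}{P-1}\right).$$

Lemma 2 now bounds the total cost by $(1+K/(P-1))\,\mathrm{cost}(u)$, and $P-1=\lfloor(w-1)/2\rfloor$. ∎

With $\kappa$-approximate plans, we use $F_i(z^i)\le\kappa F_i(u)$ in Lemma 2. For the running time, note that $F_i$ is a weighted sum of $O(P)$ terms, each involving at most two consecutive actions. The Viterbi recursion minimizes it in $O(P|X|^2)$ time. Prefix sums solve (2) in $O(P)$ time. Each is done once per frame.

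## C Randomized Splice

**Proof of Theorem 2.** The objective (3) is visible in round $r+1$, when its plan is first needed. The first objective is visible in round 1.

Since $w\ge2$, the pairs $\{r,r+1\}$ belonging to different splices are disjoint. By Lemma 1(a), the algorithm's cost is at most the sum of the minimized objectives. Substituting $u$ in each objective bounds this sum by

$$\mathrm{cost}(u)+\sum_{r\equiv h\ (\mathrm{mod}\ w)}\big[\mathrm{out}_{r,e}(u)+\mathrm{in}_{r,e}(u)-\ell_r(u)-\ell_{r+1}(u)\big].$$

By Lemma 1(b), its expectation is at most $\mathrm{cost}(u)+\frac1w\sum_r\pi_r\le(1+K/w)\,\mathrm{cost}(u)$. ∎

## D Late Splice

**Proof of Theorem 3.** Since $P\le w$, we have $G\le P-1$, and $z^1$ is computable in round 1. The plan $z^{i+1}$ and the option $r_i$ are first needed in round $(i-1)P+G+2$. The learner then sees up to round $(i-1)P+G+1+w\ge(i+1)P$, which determines both. So the algorithm is online.

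If $s=s(r_i)<T$, the move between plans satisfies

$$d(z^i_s,z^{i+1}_{s+1})\le d(z^i_s,v_{r_i})+d(v_{r_i},z^{i+1}_s)+d(z^{i+1}_s,z^{i+1}_{s+1}).$$

The last term is part of $\ell_{s+1}(z^{i+1})$. The algorithm's cost is therefore at most the left side of Lemma 2.

On the right side, $\mathrm{Out}_i(u,r)+\mathrm{In}_i(u,r)$ is the cost of $u$ in frame $i$ plus, if $s(r)\le T$, the term

$$2d(u_{s(r)},v_r)\le2d(u_r,v_r)+2\sum_{r<t\le s(r)}M_t\le\frac{H_r}\lambda+2\sum_{r<t\le s(r)}M_t.$$

The last sum lies within frame $i$, and it is empty unless $r$ is among the frame's first $G$ rounds. Averaging over $r$ and summing over frames bounds the algorithm's cost by

$$\mathrm{cost}(u)+\frac1{\lambda P}\sum_tH_t+\frac{2G}P\sum_tM_t.$$

The inequality $P\le\frac{w+1}2+\frac1{4\lambda}$ gives $2G\le1/\lambda$, so the ratio is at most $1+1/(\lambda P)$. Finally, $P\ge w/2$ always, and $P=w$ when $w\le1+1/(2\lambda)$. ∎

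## E Lower Bounds

Each construction below is a finite family of instances. In each round we specify $f_t$ on finitely many *allowed* points, one of which is $v_t$. Elsewhere we set

$$f_t(x)=\Lambda+\lambda\,(c(x,v_t)+c(v_t,x)),$$

where $\Lambda$ exceeds the total cost of every allowed trajectory in the family. Then (I) needs checking only at allowed points. We may also assume that the algorithm plays only allowed points. Indeed, from the first round in which it would do otherwise, playing arbitrary allowed points is cheaper.

Let $(Y,d)$ be a finite metric space, viewed as a complete weighted graph. For each $A\subseteq Y$ with $|A|\ge2$, add a *hub* $v(A)$, joined to each point of $A$ by an edge of length $\mathrm{diam}(A)/2$. For a singleton $A$, let $v(A)$ be its element. Call the resulting shortest-path metric space $(Z,d)$. Distances within $Y$ are unchanged, since a passage through $v(A)$ has length $\mathrm{diam}(A)$.

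**Lemma 3.** *Let $x_0\in Y$ and $x_t\in A_t\cup\{v(A_t)\}$. One can choose $y_t\in A_t$ online, with $y_0=x_0$, so that $\sum_td(y_{t-1},y_t)\le\sum_td(x_{t-1},x_t)$.*

*Proof.* If $x_t\in A_t$, put $y_t=x_t$. Otherwise let $y_t$ be a point of $A_t$ nearest to $y_{t-1}$. Every path from $Y$ to a hub enters it from the hub's set, along edges of equal length. So in both cases

$$d(y_{t-1},y_t)+d(y_t,x_t)=d(y_{t-1},x_t)\le d(y_{t-1},x_{t-1})+d(x_{t-1},x_t).$$

Summing over $t$ proves the claim. ∎

**Proof of Theorem 4.**

*The requests.* Let $Y$ consist of $N^k$ points at mutual distance 1, with $N\ge2$. Put $S_1=Y$, and let $S_{j+1}$ be a uniformly random subset of $S_j$ of size $|S_j|/N$. For $j=1,\dots,k$, set $A_t=S_j$ in rounds $(j-1)w+1,\dots,jw$.

Consider a learner that always plays in $A_t$. In round $(j-1)w+1$ it has not seen $S_{j+1}$, so its position lies outside $S_{j+1}$ with probability $1-1/N$. In that event it moves in one of the next $w$ rounds. These periods are disjoint for $j=1,\dots,k-1$, so its expected total distance is at least

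$$(k-1)(1-1/N).\tag{4}$$

By Lemma 3, (4) also holds if it may play $v(A_t)$. An offline player moves to a point of $S_k$ at once and travels distance at most 1.

*The switching costs.* Let $X=Z\times\{0,1\}$, with $x_0\in Y\times\{0\}$. For points whose first coordinates are at distance $\delta$, let $c$ equal $\psi(\delta)$ if their second coordinates agree, and $g(\delta)=\mu+\beta\delta$ otherwise. For $a\in\{0,1\}$, take

$$\mu=a\eta,\qquad\beta=\eta(1+2a(\eta-1)),\qquad\psi(0)=0,\qquad\psi(\delta)=\delta+a(\eta-1)(2\delta-1)\ \text{ for }\delta\ge\tfrac12.$$

All nonzero distances in $Z$ are at least $1/2$. Both $g$ and $\psi$ are nondecreasing, $\psi\le g$, and $\beta\delta\le(\eta-1)\mu+\eta\psi(\delta)$.

To check (II), let $\delta$ and $\delta'$ be the distances along the two steps.

- If neither step changes the second coordinate and $\delta,\delta'>0$, then $\psi(\delta+\delta')=\psi(\delta)+\psi(\delta')+a(\eta-1)$. This is at most $\eta(\psi(\delta)+\psi(\delta'))$ because $\psi(\delta)+\psi(\delta')\ge1$. The case of a zero distance is trivial.
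- If both steps change it, then $\psi(\delta+\delta')\le g(\delta+\delta')\le g(\delta)+g(\delta')$.
- If only one does, say the step of length $\delta$, then $g(\delta+\delta')\le g(\delta)+(\eta-1)\mu+\eta\psi(\delta')\le\eta(g(\delta)+\psi(\delta'))$.

In round $t$, allow the points $(A_t\cup\{v(A_t)\})\times\{t\bmod2\}$, each with hitting cost $\tau=\lambda$. Let $v_t$ be the allowed copy of the hub. Condition (I) holds because $\psi(1/2)=1/2$.

Our third switching cost uses $X=Y\times\{0,1\}$, $\psi=0$, $\mu=1$ and $\beta=\eta-1$. Any change of the second coordinate costs between $1$ and $\eta$, and all other moves are free, so (II) holds. Allow $A_t\times\{t\bmod2\}$ with hitting cost $\tau=0$. Any allowed point serves as $v_t$.

*The ratio.* In all three cases, an allowed trajectory changes its second coordinate in every round. It pays $kw(\tau+\mu)$ plus $\beta$ times its total distance. By (4), any $\rho$-competitive algorithm has

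$$\rho\ge\frac{kw(\tau+\mu)+\beta(k-1)(1-1/N)}{kw(\tau+\mu)+\beta}\ \longrightarrow\ 1+\frac{\beta}{w(\tau+\mu)}\qquad\text{as }k,N\to\infty.$$

The three values of $\beta/(\tau+\mu)$ are the three terms of $K$. For $\eta=1$, take $a=0$ and drop the second coordinate, so that $c$ is the metric of $Z$. ∎

**Proof of Theorem 5.** Let $Y$ be a star with center $x_0$ and three legs. Each leg has an inner point at distance 2 from the center and an outer point at distance 5. We work in $Z$ with $c=d$.

In round $t$, allow $A_t\cup\{v(A_t)\}$ with hitting cost $\lambda\,\mathrm{diam}(A_t)$, and put $v_t=v(A_t)$. Then (I) holds. By Lemma 3, we may assume that the algorithm plays in $A_t$.

For $t\le w/2$, let $A_t$ be the three inner points. Afterwards, let it be the outer points of the surviving legs. The adversary removes two legs.

1. The leg chosen in round 1 is removed from round $w+1$ onward.
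2. Let $s$ be the first round after $w/2$ in which the algorithm is on a different leg, so $s\le w+1$. That leg is removed in round $T=s+w$, which is the last round.

Each removal is decided before its round enters the window. An offline player stays on the third leg and travels distance 5. Both players pay the same total hitting cost,

$$Q=\lambda\big(2w+10(s-1+w/2)\big).$$

If $s=w/2+1$, then $Q=12\lambda w$. The algorithm's positions in rounds $0,1,s,T$ show that it travels at least $2+7+10=19$.

If $s>w/2+1$, then $Q\le17\lambda w$. Its positions in rounds $0,\,w/2+1,\,s,\,T$ show that it travels at least $5+10+10=25$. Hence

$$\rho\ge1+\min\left\{\frac{14}{12\lambda w+5},\ \frac{20}{17\lambda w+5}\right\}=1+\frac{14}{12\lambda w+5}.\qquad∎$$

**A bound on the line.** Let $c$ be $|x-y|$ or $|x-y|^2$, and let $x_0=0$. In rounds $1,\dots,w$, allow $\{0,1\}$ with hitting cost $2\lambda$ and $v_t=1$, except that $f_1(0)=2\lambda+1$. In round $w+1$, allow one of the two points, chosen uniformly, at cost zero.

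The offline cost is at most $2\lambda w+1$. The learner pays this much, and with probability $1/2$ it must make a further move. So every randomized algorithm has ratio at least $1+1/(4\lambda w+2)$.

## F Necessity of the Conditions

**Proof of Theorem 6.** The positive part is Theorem 3.

Suppose (I) fails for every $\lambda$. For any $\epsilon>0$, there are then $f\in\mathcal F$, a minimizer $p$ of $f$, and a point $q$ with $f(p)\le f(q)<\epsilon D$, where $D=d(p,q)>0$. Take

$$x_0=p,\qquad f_1=d(\cdot,q),\qquad f_2=\dots=f_w=f,\qquad f_{w+1}=d(\cdot,y),$$

with $y$ uniform on $\{p,q\}$. Playing $y$ throughout costs at most $D(1+w\epsilon)$.

The learner pays $d(p,x_1)+d(x_1,q)\ge D$ in round 1. By the triangle inequality, it pays at least $d(x_1,y)$ afterwards. Since $x_1$ is independent of $y$, this has expectation at least $D/2$. So $\rho\ge\frac3{2(1+w\epsilon)}$, and we let $\epsilon\to0$. ∎

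**Proof of Theorem 7.** The positive part is Theorem 1.

If $\varphi(2r)\le C\varphi(r)$ for all $r$, then (II) holds, because $\|x-z\|\le2\max\{\|x-y\|,\|y-z\|\}$. So if (II) fails, $R=\varphi(2r)/\varphi(r)$ can be made arbitrarily large. Choose $r$ with $\sqrt R\ge\max\{1,2\lambda\}$, and rescale all costs so that $\varphi(r)=1$.

Fix a vector $\xi$ of norm $r$, and let $x_0=0$, $a_t=t\xi$ and $b_t=(t-1)\xi$. Define the hitting costs as follows.

- In round 1, set $f_1(a_1)=\sqrt R$, $f_1(b_1)=0$ and $v_1=b_1$.
- In rounds $2,\dots,w$, set $f_t(a_t)=f_t(b_t)=2\lambda$ and $v_t=b_t$.
- In round $w+1$, set $f_{w+1}(v_{w+1})=0$, where $v_{w+1}=a_{w+1}$ with probability $1/\sqrt R$ and $v_{w+1}=b_{w+1}$ otherwise.
- At all other points, set $f_t(x)=R+2\lambda\,c(x,v_t)$.

Condition (I) holds. An offline player follows whichever of the sequences $a$ and $b$ ends at $v_{w+1}$. Its expected cost is at most $1+(w+1)(1+2\lambda)$.

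The learner chooses $x_1$ without seeing the last round. If $x_1\ne b_1$, it pays at least $\sqrt R$. If $x_1=b_1$ and $v_{w+1}=a_{w+1}$, it must either pay a hitting cost of at least $R$, or move from some $b_t$ to $a_{t+1}$ at cost $R$. Its expected cost is therefore at least $\sqrt R$ in both cases. Letting $R\to\infty$ proves the theorem. ∎
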